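# Tight Inapproximability of Shift Bribery in Committee Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Shift Bribery we pay voters to rank a preferred candidate higher, so that this candidate joins a winning committee. We determine how well the cheapest bribery can be approximated under the greedy Chamberlin-Courant rules, for $n$ unweighted voters, $m$ candidates, and unit prices. Bredereck, Faliszewski, Niedermeier, and Talmon conjectured that for Greedy-Borda-CC no constant ratio can be achieved in FPT time with respect to $n$. Assuming FPT ≠ W[1], we prove this, and we exclude the ratio $m^{1-\delta}$ for every $\delta>0$. Under the Exponential Time Hypothesis, the best ratio is $m^{1-\Theta(1/n)}$, up to factors that depend only on $n$. Assuming FPT ≠ W[2], we also exclude every ratio $o(nm)$ in FPT time with respect to the number of shifts, for each fixed committee size of at least three. This bound is optimal. It holds for Greedy-Borda-CC, for PTAS-CC, and for Greedy-Approval-CC with the approval threshold in the input.

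## 1 Introduction

We study the approximability of Shift Bribery for multiwinner voting rules that fill the seats one at a time. The problem, due to Elkind et al. [8], models a campaign for a candidate $p$. The campaign can move $p$ forward in any vote, at a price, and it seeks the cheapest way to get $p$ elected.

Under the Chamberlin-Courant (CC) rules [5], each voter judges a committee by his or her favorite member. Optimal committees are hard to compute, so the greedy algorithms of Lu and Boutilier [13] and Skowron et al. [14] are often treated as voting rules themselves. These rules are not monotone. Shifting $p$ can change an early round in a way that costs $p$ a later seat.

Bredereck, Faliszewski, Niedermeier, and Talmon [4] showed that Shift Bribery can be hard, and hard to approximate, for committee rules whose single-winner counterparts are easy. They proved two inapproximability theorems. (Theorem numbers and all our comparisons refer to the arXiv version of [4].)

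- Their Theorem 4 excludes constant ratios for Greedy-Borda-CC in FPT time with respect to the number $n$ of voters, unless FPT = W[1]. It needs *weighted* voters, and the unweighted case is stated as a conjecture.
- Their Theorem 5 excludes constant ratios for three greedy rules in FPT time with respect to the number $s$ of unit shifts, unless FPT = W[2]. Its committees grow with the instance.

We replace the constant ratios in both theorems by optimal ones. Our findings, all for unit prices, unweighted voters, and $m$ candidates, are the following (see also Table 1).

1. **The conjecture holds.** Unless FPT = W[1], no algorithm for Greedy-Borda-CC that is FPT in $n$ has ratio $g(n)\,m^{1-\delta}$, for any computable $g$ and constant $\delta>0$. Under the Exponential Time Hypothesis (ETH), this ratio takes time $m^{\Theta(\delta n)}$, up to FPT factors. The assumption FPT ≠ W[1] is necessary, because we show that the exact problem belongs to W[1].
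2. **Three seats already give the worst possible ratio.** For each fixed committee size $k\ge3$, no algorithm that is FPT in $s$ has ratio $o(nm)$, unless FPT = W[2]. Ratio $\max(1,\varepsilon nm)$ can be reached in polynomial time for each $\varepsilon>0$. This applies to all three greedy rules. For Greedy-Approval-CC our approval threshold grows with $m$, whereas [4] also covers constant thresholds.
3. **Two seats are an intermediate case.** For Greedy-Borda-CC with $k=2$, ratio $(nm)^{1-\varepsilon}$ is NP-hard to achieve, but ratio 2 can be achieved in FPT time with respect to $s$.

The single-winner Borda rule behaves very differently. It admits an FPT approximation scheme for the parameter $n$ and an exact FPT algorithm for the parameter $s$ [3], and Faliszewski et al. [10] gave a polynomial-time approximation scheme for it. For few candidates, a case we do not treat, FPT algorithms appear in [4] and in the work of Knop et al. [12]. Robustness and control for greedy approval rules were studied by Faliszewski et al. [9] and by Yang [15].

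## 2 Preliminaries

**Elections and Voting Rules.** We write $[h]=\{1,\dots,h\}$. An election has $m$ candidates and $n$ voters, each of whom ranks all the candidates. A set $X$ inside a ranking stands for its members in a fixed order, and $\overleftarrow X$ stands for the reverse order. The candidate in position $i$ has Borda score $m-i$. Its $t$-Approval score is 1 if $i\le t$ and 0 otherwise.

Let $\mathrm{sc}_v(c)$ be the score that voter $v$ gives to $c$. The CC score of a set $W$ is $\sum_v\mathrm{sc}_v(W)$, where $\mathrm{sc}_v(W)=\max_{c\in W}\mathrm{sc}_v(c)$ and $\mathrm{sc}_v(\emptyset)=0$. The *gain* of $c$ with respect to $W$ is
$$\sum_v\max\bigl(0,\ \mathrm{sc}_v(c)-\mathrm{sc}_v(W)\bigr).$$
We consider the following rules, where $k$ is the committee size.

1. *$k$-Borda* elects $k$ candidates with the highest total Borda scores. *Borda-CC* elects a size-$k$ set with the highest CC score under Borda scores. All tied committees win.
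2. The *greedy rules* start from $W=\emptyset$. In each of $k$ rounds they add a new candidate of maximum gain, breaking ties by an order that is part of the instance. *Greedy-Borda-CC* uses Borda scores. *Greedy-Approval-CC* uses $t$-Approval scores, with $t$ in the input. *PTAS-CC* is its special case $t=\lceil m\lambda/k\rceil$, where $\lambda e^{\lambda}=k$.

**Parameterized Complexity.** We refer to Cygan et al. [7] for the basic notions. The letters $f$ and $g$ denote computable nondecreasing functions.

Set Cover asks whether at most $h$ sets from a family $\mathcal S$ cover a universe $U$. It is W[2]-hard for the parameter $h$.

In Multicolored Independent Set, the $N$ vertices of a graph are split into $h$ edgeless color classes of equal size, and we seek an independent set with one vertex of each color. This problem is W[1]-hard for the parameter $h$. Under ETH there is $\eta>0$ such that, for every sufficiently large fixed $h$, it has no $O(N^{\eta h})$-time algorithm. This standard fact follows from the sparsification lemma [11]: split the clauses of a 3-CNF formula into $h$ equal groups, take the satisfying assignments of each group as vertices, and join inconsistent ones.

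We also use the characterization of W[1] by Chen, Flum, and Grohe [6]. A problem with parameter $\kappa$ belongs to W[1] if it is decided by a nondeterministic random access machine with the following two properties on each input $I$:

- The running time, the register addresses, and the stored numbers are bounded by $f(\kappa)|I|^{O(1)}$.
- All nondeterministic steps, each of which guesses a number, are among the last $f(\kappa)$ steps.

## 3 Shift Bribery

A *shift action* $(s_v)_v$ moves $p$ forward by $s_v$ positions in the vote of each voter $v$. Each candidate that $p$ *passes* in a vote drops by one position there. The action costs $\sum_v\pi_v(s_v)$, where the price functions $\pi_v$ are nondecreasing and $\pi_v(0)=0$. It is *successful* if afterwards $p$ belongs to a winning committee.

**Definition 1.** An instance of $\mathcal R$-Shift Bribery, for a rule $\mathcal R$, specifies an election, a candidate $p$, a committee size, and price functions. We write OPT for the least cost of a successful action. The decision problem asks whether OPT is at most a given budget. An algorithm has *ratio* $\rho$ if it finds a successful action of cost at most $\rho\cdot\mathrm{OPT}$ whenever some successful action exists.

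Except in Proposition 2, we use *unit prices*, $\pi_v(i)=i$. The parameter $s$ is then equal to OPT.

| Setting | Shown in [4] | Our lower bound | Our upper bound |
|---|---|---|---|
| Borda-based rules, exact, parameter $n$ | W[1]-hard, in XP | | in W[1] (Thm. 1) |
| Greedy-Borda-CC, FPT in $n$ | no constant ratio for weighted voters | no $g(n)m^{1-\delta}$ unless FPT = W[1]; no $g(n)m^{1-\omega(1/n)}$ under ETH (Thm. 2) | $nm^{1-C/n}$ for every constant $C$ and $n\ge C$ (Prop. 1) |
| Greedy rules, FPT in $s$ | no constant ratio for unbounded $k$ | no $o(nm)$ for fixed $k\ge3$ unless FPT = W[2] (Thm. 3) | $\max(1,\varepsilon nm)$ in polynomial time (Prop. 1) |
| Greedy-Borda-CC, $k=2$ | | $(nm)^{1-\varepsilon}$ is NP-hard (Thm. 4) | 2, FPT in $s$ (Thm. 4) |

*Table 1: Results for unit prices. The last three rows list approximation ratios.*

Section 4 gives upper bounds that apply to several rules. Section 5 treats few voters, and Section 6 treats few seats.

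## 4 General Results

We begin with a simple algorithm. Sections 5 and 6 show that it is essentially the best possible.

**Proposition 1.** *For each greedy rule and each integer $T\ge0$, Shift Bribery with unit prices has an algorithm with ratio $\max(1,\frac{nm}{T+1})$ and running time $\binom{n+T}{T}(nm)^{O(1)}$.*

*Proof.* Try all actions of cost at most $T$ and output a cheapest successful one. If there is none, then $\mathrm{OPT}\ge T+1$, and we shift $p$ to the top of every vote, at cost less than $nm$.

Under Borda scores, $p$ then wins the first round. Under approval scores, $p$ can lose this round only to a unanimously approved candidate $c$ that precedes $p$ in the tie-breaking order. Such a $c$ is unanimously approved after every action. So the first round always selects a unanimously approved candidate preceding $p$, and all later gains are zero. In this case $p$ is elected exactly if it is among the first $k$ candidates of the order, whatever the action. ∎

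The choice $T=\lfloor1/\varepsilon\rfloor$ gives ratio $\max(1,\varepsilon nm)$ in polynomial time. For $0<\delta\le 1$, the choice $T=\lfloor m^\delta\rfloor$ gives ratio $nm^{1-\delta}$ in time $2^nm^{\delta n}(nm)^{O(1)}$.

Next we find the exact complexity for few voters.

**Theorem 1.** *Parameterized by $n$, Shift Bribery with unit prices is W[1]-complete for $k$-Borda, Borda-CC, and Greedy-Borda-CC.*

Hardness is shown in [4, Corollaries 1 and 2]. For membership we need two lemmas. Given a nonempty set $S$ of voters, let $c_S$ be the candidate with the highest total Borda score from $S$, with ties broken by the fixed order. Such candidates underlie the few-voter algorithm of Betzler et al. [2] for Borda-CC. They suffice for the greedy rule too.

**Lemma 1.** *In every round with positive maximum gain, Greedy-Borda-CC selects a candidate of the form $c_S$.*

*Proof.* Let $c$ be selected when the current committee is $W$, and put $S=\{v:\mathrm{sc}_v(c)>\mathrm{sc}_v(W)\}$. The gain of $c_S$ is at least
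$$\sum_{v\in S}\bigl(\mathrm{sc}_v(c_S)-\mathrm{sc}_v(W)\bigr)\ \ge\ \sum_{v\in S}\bigl(\mathrm{sc}_v(c)-\mathrm{sc}_v(W)\bigr).$$
The right-hand side is the gain of $c$, which is positive and maximal. Thus $c_S\notin W$, and $c$ and $c_S$ tie both in gain and in score from $S$. The same order breaks both ties, so $c=c_S$. ∎

**Lemma 2.** *After preprocessing in time $f(n)m^{O(1)}$, one can compute the following for any given shift action in $f(n)$ steps: all candidates $c_S$ of the shifted election, and the number of candidates with a higher total Borda score than $p$.*

*Proof.* We use multilevel range searching in the style of Bentley and Maurer [1]. Identify each candidate other than $p$ with its vector of positions, a point of $[m]^n$. Put $d=\lceil m^{1/n}\rceil$, and view the positions as leaves of a complete $d$-ary tree of depth $n$.

Call an interval *canonical* if it consists of the leaves below some consecutive children of one node. Every interval is a disjoint union of at most $2n$ canonical ones, and we tabulate these decompositions. Every position lies in at most $nd^2$ canonical intervals. Hence every point lies in at most $(nd^2)^n\le(4n)^nm^2$ *canonical boxes*, that is, products of canonical intervals.

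We store the nonempty canonical boxes in a trie of depth $n$ whose nodes are arrays. For each box we record its best candidate for each $S$, with that candidate's score from $S$. For each threshold from $0$ to $nm$, we also record how many of its candidates have a total score above the threshold.

A shift action splits each axis into three intervals: the positions that $p$ passes, those before them, and those after them. This yields at most $3^n$ cells. Within a cell, all candidates lose the same number of points from $S$. Each cell is a disjoint union of at most $(2n)^n$ canonical boxes. We look these up, correct the scores and thresholds, and handle $p$ separately. ∎

*Proof of Theorem 1.* After preprocessing, guess the $n$ shifts, check the budget, and apply Lemma 2. It remains to test success in a number of steps that depends only on $n$.

For $k$-Borda, check that fewer than $k$ candidates have a higher score than $p$.

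For Borda-CC, take any committee and consider its members other than $p$. Drop those that are nobody's favorite, and replace each remaining one by $c_S$, where $S$ is the set of voters whose favorite it is. The score does not decrease. So the best score overall and the best score with $p$ are both attained on subsets of $\{c_S\}_S\cup\{p\}$ of size at most $k$. We compare these two values by enumeration.

For Greedy-Borda-CC, Lemma 1 lets us simulate the at most $2^n$ rounds with positive gain. Any remaining seats go to the first unselected candidates in the tie-breaking order. Whether $p$ gets one is determined by the ranks, in that order, of $p$ and of the candidates selected so far. ∎

## 5 Greedy-Borda-CC with Few Voters

We now prove the conjecture from [4] in a strong form.

**Theorem 2.** *Consider Greedy-Borda-CC-Shift Bribery with unit prices and unweighted voters.*

*(a) Unless FPT = W[1], there is no algorithm with ratio $g(n)m^{1-\delta}$ and running time $f(n)m^{O(1)}$, for any constant $\delta>0$.*

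*(b) Under ETH there is a constant $c>0$ with the following property. If $\delta(n)\in(0,1]$ is rational and $n\delta(n)\to\infty$, then there is no algorithm with ratio $g(n)m^{1-\delta(n)}$ and running time $f(n)m^{cn\delta(n)+O(1)}$.*

*Both statements hold however ties are broken.*

By Theorem 1, the assumption in (a) cannot be weakened. By Proposition 1, the bound in (b) is tight up to the value of $c$.

Our reduction borrows three devices from [4, Theorems 2 and 4]: a bar candidate, pairs of reversed lists, and the choice of a vertex by shifts from opposite ends of a list. The new step is to let the greedy rounds limit the shifts, in place of the budget, while the edges are tested without voter weights.

We specify only the beginning of each vote, called its *head*. The *height* of a candidate in a head is its position counted from the end, so the last candidate has height 1. Candidates outside the head have height 0.

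Suppose that the heads have total length $H$ and that each candidate is missing from at least two of them. Given any $m\ge2H+2$, we add a bar candidate $b$ and $L$ buffer candidates, so that there are $m$ candidates in all. Then $L\ge m-H-1\ge m/2>H$. We complete each vote as
$$\text{head}\succ b\succ\text{buffer}\succ\text{remaining candidates}.$$

**Lemma 3.** *After an action of cost at most $m/2$, each head contains the same candidates as before, and $b$ wins the first round. In later rounds, gains can be computed by using heights as scores.*

*Proof.* Passing $b$ takes more than $L$ shifts, which gives the first claim. Candidate $b$ precedes the buffer in every vote. The total score of any other candidate, minus that of $b$, is at most $H-2(L+1)+L<0$. Finally, the height of $c$ in vote $v$ equals $\max(0,\mathrm{sc}_v(c)-\mathrm{sc}_v(b))$. ∎

*Proof of Theorem 2.* We reduce from Multicolored Independent Set. Let the color classes be $V^{(i)}=\{v^{(i)}_1,\dots,v^{(i)}_q\}$ for $i\in[h]$, let $N=hq$, and let $E\neq\emptyset$ be the edge set.

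*The candidates.* The heads contain $p$, the vertices, the edges, candidates $a,z_1,\dots,z_h$, and dummies. Each dummy occurs in only one head. Define
$$Y_0=\{a\},\qquad Z_0=E,\qquad Y_i=V^{(i)},\qquad Z_i=\{z_i\}\quad(i\in[h]),$$
and put $Z=Z_0\cup\dots\cup Z_h$.

*The idea.* For each $i$, the sets $Y_i$ and $Z_i$ compete for a seat, and $p$ gets the last seat only if $Y_i$ wins every time. For $Y_0$ to win, $p$ must pass every edge several times. For $Y_i$ to win, where $i\ge1$, $p$ must spare some vertex of color $i$. A larger budget does not help with this second requirement.

*The voters.* For each color $i$ there are eight *selection voters*, four with head $x_i$ and four with head $x_i'$. Both heads have length $qN+1$. Number the edges at each vertex by $r=1,2,\dots$, so that $r<N$. The heights are as follows, and dummies fill the unused places.

| Candidate | Height in $x_i$ | Height in $x'_i$ |
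|---|---|---|
| $p$ | $1$ | $1$ |
| $v_j^{(i)}$ | $2+(j-1)N$ | $2+(q-j)N$ |
| $r$-th edge at $v_j^{(i)}$ | $2+(j-1)N+r$ | $2+(q-j)N+N-r$ |

In these votes, $p$ cannot pass an edge without passing its endpoint of color $i$. Over all selection voters, every vertex has total height $\sigma_V=4(4+(q-1)N)$, and every edge has total height $\sigma_E=8(4+qN)$. Put
$$\mu=\sigma_E+8h(qN+1)+2(N+|Z|+1),\qquad M=3\mu .$$

For a set $X$ and an integer $T>|X|$, let $\mathrm{Pair}(X,T)$ denote two heads, one starting with $X$ and one with $\overleftarrow X$. They end with $T-|X|-1$ new dummies in total, divided as evenly as possible. Every member of $X$ has total height $T$ in these heads, and every dummy has height at most $T/2$. Once a member of $X$ is selected, the two heads contribute less than $|X|$ to any gain.

We add the following voters:

1. $\mathrm{Pair}(Y_i\cup Z_i,2M)$, twice for $i=0$ and once for each $i\in[h]$.
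2. $\mathrm{Pair}(Y_0,2M+\sigma_E-3)$, and $\mathrm{Pair}(Y_i,2M-\sigma_V+1)$ for each $i\in[h]$.
3. $\mathrm{Pair}(Z,2M)$, with $p$ added at the top of both heads.
4. One head consisting of $p$ followed by $M+\sigma_E-1$ dummies.

There are $n=12h+9$ voters, and $H=O(hN^2)$. Every candidate is missing from at least two heads. We complete the votes as above, for a value $m\ge2H+2$ to be chosen later, and we set $k=h+3$.

*The gains.* Fix an action of cost at most $m/2$. By Lemma 3, $b$ is selected first, and $h+2$ rounds remain. Only the selection heads can change. Let $\ell(c)$ be the number of selection votes in which $p$ passes $c$. Right after $b$ is selected, the gains are
$$a:\ 6M+\sigma_E-3,\qquad e\in E:\ 6M+\sigma_E-\ell(e),\tag{1}$$
$$v\in Y_i:\ 4M+1-\ell(v),\qquad z_i:\ 4M\qquad(i\in[h]).\tag{2}$$
Selecting $a$ or vertices of other colors does not change the values (2) for color $i$, because these candidates share no head with $Y_i\cup Z_i$.

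As long as no dummy is selected, voter 4 alone gives $p$ a higher gain than any dummy or buffer candidate has. Hence none of these is selected before $p$.

The voters in item 3 contribute $2M+|Z|+1$ to the gain of $p$ until a member of $Z$ is selected, and at most $|Z|+1$ afterwards. The selection voters contribute at most $8h(qN+1)$. So, while $p$ is unselected, its gain is
$$\begin{cases}\text{between }3M\text{ and }3M+\mu&\text{if no member of }Z\text{ has been selected},\\ \text{at most }M+\mu&\text{otherwise.}\end{cases}\tag{3}$$

*Correctness.* We show that $\mathrm{OPT}\le4N^2$ if there is a multicolored independent set, and that $\mathrm{OPT}>m/2$ otherwise.

Suppose that $\{v^{(i)}_{j_i}:i\in[h]\}$ is independent. Shift $p$ by $(j_i-1)N$ in each copy of $x_i$, and by $(q-j_i)N$ in each copy of $x_i'$. This costs $4h(q-1)N\le 4N^2$. The cost is also at most $H<m/2$, since all shifts are inside the heads.

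Now $\ell=0$ for the chosen vertices and $\ell=4$ for the other vertices. Every edge has an unchosen endpoint, so $\ell(e)\ge4$. By (1)–(3), $a$ is the unique best candidate after $b$. From then on, every edge has gain at most $2M+\mu$.

The next $h$ rounds select the chosen vertices in some order. Indeed, each of them has gain $4M+1$ until it is selected, and all other gains are at most $4M$. After these rounds, every candidate other than $p$ has gain at most $2M+\mu<3M$. By (3), $p$ takes the last seat.

Conversely, suppose that an action of cost at most $m/2$ is successful. Let $W$ be the set of candidates selected after $b$ and before $p$, so that $|W|\le h+1$.

We claim that $W$ meets every $Y_i$, $0\le i\le h$. Otherwise take $y\in Y_i$ for an $i$ with $W\cap Y_i=\emptyset$, and consider the round in which $p$ is selected.

- If $W\cap Z\ne\emptyset$, then item 2 gives $y$ a gain of at least $2M-\mu>M+\mu$.
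- If $W\cap Z=\emptyset$, then items 1 and 2 give $y$ a gain of at least $4M-\mu>3M+\mu$.

In both cases $y$ beats $p$ by (3), a contradiction.

Thus $W$ consists of $a$ and one vertex $v_i$ of each color $i$. By (1) and (2), $a$ is the first of these to be selected, and therefore $\ell(e)\ge3$ for every edge $e$. When $v_i$ is selected, (2) still holds for color $i$, and therefore $\ell(v_i)\le1$. An edge $e=\{v_i,v_j\}$ would satisfy $\ell(e)\le\ell(v_i)+\ell(v_j)\le2$. So $\{v_1,\dots,v_h\}$ is independent. Neither direction used the tie-breaking order.

*Inapproximability.* Given an algorithm with ratio $g(n)m^{1-\delta}$, where we may take $\delta$ rational, choose
$$m=\max\Bigl(2H+2,\ \bigl\lceil(8g(n)N^2)^{1/\delta}\bigr\rceil\Bigr).$$
Then $4N^2g(n)m^{1-\delta}\le m/2$. So the algorithm returns an action of cost at most $m/2$ exactly if the graph has a multicolored independent set. For constant $\delta$, the construction takes FPT time with respect to $h$. This proves (a).

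For (b), put $c=\eta/39$ and fix a large $h$, so that $n\le13h$. Then $m=O(N^{2/\delta(n)})$. The whole procedure takes time $O(N^{2cn+C/\delta(n)})$ for a constant $C$ independent of $h$. Since $n\delta(n)\to\infty$, the exponent is at most $3cn\le\eta h$ when $h$ is large enough. This contradicts ETH. ∎

The committees in this proof grow with $n$. This is unavoidable, because for fixed $k$ the price-rounding technique of Bredereck et al. [3] can be applied despite the lack of monotonicity.

**Proposition 2.** *For arbitrary prices and every $\varepsilon>0$, Greedy-Borda-CC-Shift Bribery has an algorithm with ratio $1+\varepsilon$ and running time $\bigl(k(n/\varepsilon+2)\bigr)^n m^{k}|I|^{O(1)}$, where $|I|$ is the input length.*

*Proof.* Fix an optimal action $(s_v)_v$. Guess the set $W$ of candidates selected before $p$, and the value $P=\max_v\pi_v(s_v)$. For each voter $v$, guess how many members of $W$ are passed, and guess the least multiple $a_v$ of $\varepsilon P/n$ with $a_v\ge\pi_v(s_v)$.

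In each vote, shift $p$ as far as possible without paying more than $a_v$ and without passing further members of $W$. This shifts $p$ by at least $s_v$ in vote $v$, and it costs at most $\mathrm{OPT}+\varepsilon P\le(1+\varepsilon)\mathrm{OPT}$.

Compared with the optimal action, the members of $W$ have the same positions, $p$ is no lower, and all other candidates are no higher. By induction, until $p$ is selected each round selects the same candidate as under the optimal action. So the new action is successful. We output the cheapest successful action over all guesses. ∎

The instances in Theorem 2 have $k\le n$. So under ETH the dependence on $m$ in Proposition 2 cannot be reduced to $m^{o(k)}$.

## 6 The Greedy Rules with Few Seats

We turn to the parameter $s$. By $\rho=o(nm)$ we mean that for each rational $\varepsilon>0$ one can compute $n_0$ such that $\rho(n,m)\le\varepsilon nm$ whenever $n,m\ge n_0$.

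**Theorem 3.** *Fix $k\ge3$, and let $\mathcal R$ be Greedy-Borda-CC, PTAS-CC, or Greedy-Approval-CC with $t$ in the input. Unless FPT = W[2], $\mathcal R$-Shift Bribery with unit prices and committee size $k$ has no algorithm with ratio $g(s)\cdot o(nm)$ and running time $f(s)(nm)^{O(1)}$.*

A buffer is of no use here, because a budget proportional to $nm$ can move $p$ to the top of a constant fraction of the votes. We instead order the candidates so that shifts outside a few designated votes cannot help $p$ in the two close rounds.

*Proof.* We reduce from Set Cover, where $U=\{u_1,\dots,u_{|U|}\}$ is nonempty and $h\le|\mathcal S|$. Given any $n_0$, we build an election with $n,m\ge n_0$, in time polynomial in $n_0$ and the input size. We will have $\mathrm{OPT}\le h$ if a cover of size at most $h$ exists, and $\mathrm{OPT}>\gamma nm$ otherwise, where $\gamma>0$ depends only on $k$.

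We treat Borda scores and approval scores together. For the latter we use the threshold $t$ of PTAS-CC.

*The candidates.* The *named* candidates are $p,w,z,a$, the elements of $U$, and the members of $Y=\{y_1,\dots,y_{k-3}\}$. Let $r$ be their number. There is also a set $D$ of dummies.

Put $\Gamma=18\cdot3^{k-3}$, and choose an even $K\ge\max(n_0,20|\mathcal S|+20)$. We take $D$ large enough that $m\ge\max(n_0,20r\Gamma)$ and $r\le t\le2m/5$. This is possible because $t=\lceil me^{-\lambda}\rceil$ and $\lambda>1$.

*The voters.* A *group of size $x$* consists of $xK$ voters. Half of them have the displayed order, and half have this order with $D$ reversed. There are six basic groups:

| Group | Size | Order |
|---|---|---|
| 1 | 8 | $z\succ w\succ D\succ p\succ a\succ U\succ Y$ |
| 2 | 2 | $w\succ D\succ p\succ z\succ a\succ U\succ Y$ |
| 3 | 3 | $U\succ a\succ D\succ p\succ w\succ z\succ Y$ |
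| 4 | 2 | $a\succ D\succ p\succ w\succ z\succ U\succ Y$ |
| 5 | 2 | $p\succ z\succ U\succ D\succ w\succ a\succ Y$ |
| 6 | 1 | $p\succ D\succ w\succ z\succ a\succ U\succ Y$ |

For each $j\in[k-3]$ there is an extra group of size $12\cdot3^j$, with order $y_j\succ D\succ\cdots$. The sizes of all groups sum to $\Gamma$.

For each $S\in\mathcal S$ there is a *set voter* with order
$$\text{dummies}\succ U\setminus S\succ a\succ w\succ p\succ z\succ S\succ\text{dummies}\succ Y,$$
where $w$ is in position $t$.

Finally, we add *calibration voters*, who rank $p$ first and $Y$ last. They ensure that, before any shift:

- **(C1)** With respect to $Y$, the gain of $w$ exceeds that of $z$ by exactly $h$.
- **(C2)** With respect to $Y\cup\{w\}$, candidate $a$ and all elements of $U$ have equal gains.

The extra groups contribute nothing to these gains, before or after shifting, because they rank a member of $Y$ above all the candidates concerned.

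For approval scores, it suffices to add $|\mathcal S|-h$ voters with order $p\succ z\succ D\succ\cdots\succ Y$.

For Borda scores, consider the election without calibration voters. Let $h+d_0$ be the lead of $w$ over $z$ in (C1), and let $d_j$ be the lead of $a$ over $u_j$ in (C2). These numbers do not depend on $|D|$. The terms involving $|D|$ cancel between groups 2 and 5 for $d_0$, and between groups 4 and 5 for the other $d_j$.

Put $Q=1+\max_j|d_j|$ and $J=2(|U|+1)Q$, and enlarge $D$ so that $|D|\ge4J$. We add two voters with the following positions, filling the gaps with dummies:

| $p$ | $a$ | $u_j$ | $w$ | $z$ |
|---|---|---|---|---|
| $1$ | $J$ | $J+2jQ-d_j$ | $3J$ | $3J+Q-d_0$ |
| $1$ | $J$ | $J-2jQ$ | $3J$ | $3J-Q$ |

The positions in each row are distinct, and $a$ and $U$ precede $w$. These two voters change the leads by $-d_0$ and $-d_j$, as required.

*Approximate gains.* Fix an action of cost at most $Km/10$ and a set $W$ of named candidates with $p\notin W$. Call a group *open* if it ranks no member of $W$ before $D$. The *estimate* for a named candidate is the total size of the open groups that originally rank it before $D$. The estimate for a dummy is half the total size of the open groups.

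Measure gains in units of $Km$ for Borda scores, and in units of $K$ for approval scores. We claim that the gain of a named candidate is within $0.3$ of its estimate, and that the gain of a dummy exceeds its estimate by at most $0.3$.

There are at most $K/10$ set and calibration voters, and they contribute at most $0.1$.

Under Borda scores, a group voter gives each named candidate other than $p$ a score within $r$ of $m$ or of $0$. The same holds for $p$ before the shift. Two voters with opposite orders of $D$ give a dummy at most $m+r$ points in total. So the groups cause an error of at most $2r\Gamma/m\le0.1$. Each unit shift raises the gain of $p$ by zero or one point, which adds at most $0.1$.

Under approval scores, shifts do not change which named candidates other than $p$ a group voter approves. Of two voters with opposite orders of $D$, at most one approves a given dummy. A new approval for $p$ in a group costs at least $|D|+1-t\ge m/2$, so there are at most $K/5$ such approvals. This proves the claim.

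In particular, a named candidate beats every candidate whose estimate is smaller by at least 1.

Once $y_{k-3},\dots,y_{j+1}$ have been selected, the open groups have total size $18\cdot3^j$. Then $y_j$ has estimate $12\cdot3^j$, and all other estimates are at most $9\cdot3^j$. So the first $k-3$ rounds select $Y$. The estimates for the last three rounds are as follows, where $u\in U$.

| Selected after $Y$ | $w$ | $z$ | $a$ | elements | $p$ | dummies |
|---|---|---|---|---|---|---|
| nobody | 10 | 10 | 5 | 5 | 3 | 9 |
| $w$ | – | 2 | 5 | 5 | 3 | 4 |
| $w,a$ | – | 2 | – | 2 | 3 | 1.5 |
| $w,u$ | – | 0 | 2 | 0 | 1 | 1.5 |
| $z$ | 2 | – | 5 | 3 | 1 | 4 |
| $z,a$ | 2 | – | – | 0 | 1 | 1.5 |

Hence $p$ is elected if and only if $w$ beats $z$ in round $k-2$ and $a$ beats every element in round $k-1$.

*Correctness.* We break ties in favor of $w$ over $z$, and in favor of the elements over $a$. Let $\mathcal X\subseteq\mathcal S$ consist of the sets in whose votes $p$ is shifted.

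In each of these votes, $w$ loses a point and $z$ does not. In the basic groups, $p$ can pass $z$ only after passing $w$. By (C1), the lead of $w$ over $z$ is at most
$$h-|\mathcal X|.\tag{4}$$

Now compare $a$ with an element $u$, with respect to $Y\cup\{w\}$.

- Groups 1 and 2 contribute nothing to either gain.
- No shifts are possible in groups 5 and 6 or in the calibration votes.
- In group 4, $u$ has gain zero and the gain of $a$ cannot rise.
- In group 3, and in the vote of a set $S$ with $u\notin S$, both candidates precede $w$, and $p$ passes $u$ only after passing $a$. So the lead of $a$ does not rise.
- In the vote of a set $S\in\mathcal X$ with $u\in S$, the gain of $u$ stays zero and that of $a$ rises by at most one.

By (C2), the lead of $a$ over $u$ is at most
$$|\{S\in\mathcal X:u\in S\}|.\tag{5}$$
Both (4) and (5) are attained if the action consists of exactly one unit shift in each vote of $\mathcal X$.

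Success requires the first lead to be nonnegative and the second to be positive for every $u$. Thus a successful action of cost at most $Km/10$ yields a cover $\mathcal X$ of size at most $h$. Conversely, such a cover yields a successful action of cost at most $h$. Since $n\le(\Gamma+1)K$, we can take $\gamma=1/(10(\Gamma+1))$.

*Inapproximability.* Suppose an algorithm has ratio $g(s)\rho(n,m)$, where $\rho=o(nm)$. From $h$, compute $n_0$ such that $h\,g(h)\rho(n,m)\le\gamma nm$ for all $n,m\ge n_0$. Build the election and run the algorithm with the time limit corresponding to $s=h$. It returns a successful action of cost at most $\gamma nm$ exactly if a cover of size at most $h$ exists. This puts Set Cover in FPT. ∎

For Greedy-Borda-CC, the bound $k\ge3$ in Theorem 3 is sharp.

**Theorem 4.** *Consider Greedy-Borda-CC-Shift Bribery with unit prices and $k=2$.*

*(a) There is an algorithm with ratio 2 and running time $f(s)(nm)^{O(1)}$.*

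*(b) Unless P = NP, no polynomial-time algorithm has ratio $(nm)^{1-\varepsilon}$, for any $\varepsilon>0$.*

*Proof.* (a) We try $s=0,1,2,\dots$ and stop when we find a successful action of cost at most $2s$. It suffices to show that we find one for $s=\mathrm{OPT}$. All comparisons below respect the tie-breaking order.

Suppose first that an optimal action lets $p$ win the first round. As noted in [8], a unit shift improves the standing of $p$ against any rival by one or two points. So any $2s$ unit shifts suffice, or all possible shifts if there are fewer.

Otherwise, for an optimal action, guess the first-round winner $w$, the number $x\le s$ of votes in which $p$ passes $w$, and the resulting gain $G$ of $p$ with respect to $\{w\}$. Call a candidate $c\ne p,w$ *critical* if its original score beats the score of $w$ reduced by $x$, or if its original gain with respect to $\{w\}$ beats gain $G$ of $p$. The optimal action must pass every critical candidate, so we may discard guesses with more than $s$ of them.

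We look for an action of cost at most $s$ that has the guessed values $x$ and $G$, and under which each critical candidate loses to $w$ in score and to $p$ in gain. Dynamic programming over the voters, as in [3, 10], finds one in FPT time. It tracks the cost, the number of passes of $w$, the change in the gain of $p$, and the changes in score and gain of the critical candidates. These are at most $2s+3$ integers between $-s$ and $s$.

We then make $s$ more unit shifts within the $x$ votes in which $p$ has passed $w$, stopping early only if $p$ reaches the top of all of them. This does not move $w$ and helps no rival. So the first round selects $w$ or $p$, and $p$ still beats the critical candidates in gain.

The gain of a noncritical candidate can rise only in those $x$ votes, by at most one in each. If all $s$ extra shifts are made, then $p$ has gain $G+s\ge G+x$. If not, then $p$ tops all these votes, and no rival's gain exceeds its original value. Either way $p$ is elected.

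(b) We reduce from the NP-hard problem Exact Cover by 3-Sets, with universe $U=\{u_1,\dots,u_{3h}\}$, $h\ge2$, and family $\mathcal S$. The candidates are $p,p',w$, the elements, dummies, and a buffer. Each vote consists of a head, the buffer, and the remaining candidates, as in Section 5 but without a bar candidate.

For each $S\in\mathcal S$ there is a set voter with head $S\succ w\succ p\succ U\setminus S\succ p'$. Four more voters have heads of length $10Q$, with the following positions and with private dummies in the gaps:

| $p$ | $p'$ | $w$ | $u_j$ |
|---|---|---|---|
| $1$ | $10Q$ | $3Q$ | $Q+2jR$ |
| $1$ | $10Q$ | $3Q$ | $Q-2jR$ |
| absent | $1$ | $3Q$ | $5Q+2jR$ |
| absent | $1$ | $3Q+4h$ | $5Q-2jR+d_j$ |

We choose $d_j$ so that $w$ leads $u_j$ by exactly $h-1$ Borda points. This value is independent of $Q$ and $R$. We then set $R=4|\mathcal S|+4h+\max_j|d_j|$ and $Q=100hR$. We take $m\ge2H+2$, where $H$ is the total length of the heads. Ties favor $w$ over the elements, and $p$ over $p'$.

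Consider an action of cost at most $m/2$. Only the heads of the set voters can change. By the calculation in Lemma 3, $w$ beats $p$, the dummies, and the buffer in the first round. By the table, $w$ also beats $p'$.

If an element is selected first, then $p$ has gain at most $3Q$ and $p'$ has gain at least $9Q$, so $p$ loses. If $w$ is selected first, then $p'$ has gain $6Q-2+4h$, and $p$ has gain $6Q-2+\sigma$, where $\sigma$ is the number of unit shifts in set votes. All other gains are at most $5Q$.

Let $x$ be the number of bribed set voters. Success requires $\sigma\ge4h$, so $x\ge h$. For $w$ to be selected first, $p$ must pass every element at least $x-h+1$ times. Hence $3h(x-h+1)\le3x$, which forces $x=h$, and the bribed sets cover $U$. Conversely, shifting $p$ to the top in the votes of an exact cover succeeds at cost $4h$.

So it is NP-hard to distinguish $\mathrm{OPT}\le4h$ from $\mathrm{OPT}>m/2$. Taking $m=\max\bigl(2H+2,\lceil(8hn)^{1/\varepsilon}\rceil\bigr)$ completes the proof. ∎

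## 7 Conclusion

For unit prices, we have replaced the constant-ratio lower bounds of Bredereck et al. [4] by bounds that match a simple algorithm, and we have removed the voter weights from their few-voter result. Under the stated complexity assumptions, one can do essentially no better than to try all cheap briberies and otherwise move $p$ to the top of every vote. For Greedy-Borda-CC we found two exceptions: few voters together with a fixed committee size, and few shifts together with two seats.

We do not know whether the ratio 2 in Theorem 4 can be improved, or what the best constant $c$ in Theorem 2 is. It would also be interesting to see whether Theorem 1 extends to prices encoded in binary.
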